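# Cross-validation for linear operator equations with noisy data: a consistency criterion and the exact excess error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularized solutions of $\mathcal Kf=g$ computed from $n$ noisy values of $g$, with $\lambda$ chosen by minimizing the weighted (generalized) cross-validation function over all of $[0,\infty]$. We assume a continuous kernel of infinite rank, a very smooth $g$ in Wahba's sense, and a quadrature condition on the nodes. The errors are independent and identically distributed, with variance $\sigma^2$, no atoms, and a moment of order greater than four. No decay law is assumed for the eigenvalues $\lambda_\nu$.

The ratio of the estimate to the risk-minimizing $\lambda$ tends to one in probability if and only if $\sum_\nu \lambda\lambda_\nu^2/(\lambda_\nu+\lambda)^3\to\infty$ as $\lambda\to0$. In that case the prediction error exceeds that of the best $\lambda$ in hindsight by an amount asymptotically distributed as $c_n\chi_1^2\sigma^2/n$, with an explicit $c_n\in[3/4,1]$. The error of the solution is then also determined exactly. For normal errors, and under a further condition satisfied by polynomially decaying eigenvalues, no rule for choosing $\lambda$ improves on this excess error in the local minimax sense.

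## 1. Introduction

Our subject is the equation $\mathcal Kf=g$, typically an integral equation of the first kind on $[0,1]$, with $f$ in a Hilbert space $\mathcal H$. We observe $y_i=g(t_i)+\epsilon_i$ for $i=1,\dots,n$. The regularized solution $f_{n,\lambda}$ minimizes

$$\frac1n\sum_i[(\mathcal Kz)(t_i)-y_i]^2+\lambda\|z\|^2,\qquad z\in\mathcal H,$$

and its prediction error is

$$T(\lambda)=\frac1n\sum_i[(\mathcal Kf_{n,\lambda})(t_i)-g(t_i)]^2 .$$

Wahba [18] proposed to use the minimizer $\hat\lambda$ of the weighted cross-validation function $V$. Her main theorem concerns the minimizers $\lambda^*$ of $\mathsf EV$ and $\tilde\lambda$ of $\mathsf ET$. It states that $\lambda^*/\tilde\lambda\to1$ when $g$ is very smooth, the nodes are equally spaced, and $\lambda_\nu\asymp\nu^{-2m}$. Three discretization approximations are assumed to be valid. The purpose of this paper is to determine exactly when the same conclusion holds for $\hat\lambda$ itself, and how much is lost by using it.

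The expected criterion was studied further in [3, 4] and, for general operator equations, by Lukas [14]. For the random estimate, Speckman [17] and Li [13] proved asymptotic optimality. Li's theorem gives $T(\hat\lambda)/\min T\to1$ for normal errors under a condition on the eigenvalues. Kneip [9] bounded the excess risk of Mallows' criterion by a multiple of $(n^{-1}\sigma^2\min \mathsf ET)^{1/2}+\sigma^2/n$; see [2] for cross-validated splines. Bellec and Yang [1] reached $O(\sigma^2/n)$ by averaging several regularized solutions, with $\sigma$ known. These results allow more general $g$ than ours. Rates in the solution norm are given in [15] for Mallows' criterion and in [8] for cross-validated spectral cut-off.

The closest earlier work concerns particular smoothers. Härdle, Hall and Marron [7] found a normal limit for the bandwidth, and a chi-square limit for the excess error, in kernel regression. Kou [10] and Krivobokova [11] obtained limit distributions for spline smoothing parameters. Lower bounds for bandwidth selection are due to Hall and Marron [6] and Hall and Johnstone [5]. We know of no corresponding theory for general operators, and of no necessary and sufficient condition for $\hat\lambda/\tilde\lambda\to1$.

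Put

$$S(\lambda)=\sum_\nu\frac{\lambda\lambda_\nu^2}{(\lambda_\nu+\lambda)^3}.$$

This is a smoothed count of the eigenvalues comparable with $\lambda$. Under hypotheses (H1)–(H3) of Section 2 we prove the following.

**Theorem 1, in brief.** *$\hat\lambda/\tilde\lambda\to1$ in probability if and only if $S(\lambda)\to\infty$ as $\lambda\to0$. In that case $n[T(\hat\lambda)-\min T]/\sigma^2$ is asymptotically $c_n\chi^2_1$, with $3/4\le c_n\le1$.*

The condition holds if $\lambda_\nu\asymp\nu^{-2m}$, and also whenever $\lambda_{\nu+1}/\lambda_\nu\to1$. For $\lambda_\nu\asymp e^{-\gamma\nu}$ we have $S\asymp1$. In that case we show that Wahba's conclusion holds for $\lambda^*$ and fails for $\hat\lambda$, although the excess error is still $O_P(\sigma^2/n)$.

Theorem 2 gives the exact size of $\|f_{n,\hat\lambda}-f\|^2$ when $S\to\infty$. Theorem 3 shows, for normal errors and under one more eigenvalue condition, that the law $c_n\chi_1^2$ is locally minimax. Throughout, $\sigma$ is fixed, and statements about $\hat\lambda$ hold in probability or in law, not in expectation.

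## 2. The regularized solution and the cross-validation function

Let $\mathcal H$ be real and separable. Write $(\mathcal Kf)(t)=\langle\eta_t,f\rangle$, $Q(t,t')=\langle\eta_t,\eta_{t'}\rangle$ and $\kappa=\sup_t Q(t,t)$. Fix a probability measure $\pi$ with support $[0,1]$; in [18] it is Lebesgue measure. Put

$$\mathcal C=\int\eta_t\otimes\eta_t\,d\pi(t),\qquad \mathcal C_n=\frac1n\sum_i\eta_{t_i}\otimes\eta_{t_i}.$$

The positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\mathcal C$ are those of the kernel $Q$ on $L_2(\pi)$. Let $g_\nu$ be the coefficients of $g$ in the eigenfunctions of $Q$, and let $f$ be the solution of least norm. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms, and we set

$$h=n^{-1/2},\qquad \Xi_\lambda=(\mathcal C+\lambda)^{-1/2}(\mathcal C_n-\mathcal C)(\mathcal C+\lambda)^{-1/2}.$$

Our hypotheses are as follows.

**(H1)** $Q$ is continuous and has infinite rank. The function $g\neq0$ is very smooth, that is, $|||g|||^2=\sum g_\nu^2/\lambda_\nu^2=\langle f,\mathcal C^{-1}f\rangle<\infty$.

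**(H2)** The errors are independent with a fixed common distribution. It has mean $0$, variance $\sigma^2$ and no atoms, and $\mathsf E|\epsilon_1|^{2p}<\infty$ for some $p>2$.

**(H3)** The nodes, which may depend on $n$ and may coincide, satisfy $\|\Xi_h\|_2\to0$.

Condition (H3) replaces the approximations assumed in [18], and it is easy to check. Suppose $[0,1]$ is divided into sets $\mathcal E_i$ of $\pi$-measure $1/n$ with

$$w^2:=\sum_i\int_{\mathcal E_i}\|\eta_t-\eta_{t_i}\|^2d\pi(t)=O(1/n).$$

We have $\int\|(\mathcal C+h)^{-1/2}\eta_t\|^2d\pi=\sum\lambda_\nu/(\lambda_\nu+h)=o(1/h)$. Subtracting the rank-one operators and applying Cauchy–Schwarz gives

$$\|\Xi_h\|_1\le o(w/h)+w^2/h\to0. \tag{2.1}$$

This covers $t_i=i/n$ and Lebesgue measure for every Lipschitz $Q$. If $t\mapsto\eta_t$ is Lipschitz, each of these nodes may be moved by $O(n^{-1/2})$, so clumps of $\sqrt n$ coincident nodes are allowed.

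Let $K=(Q(t_i,t_j)/n)_{i,j}$ have eigenvalues $\mu_1\ge\dots\ge\mu_n$ and orthonormal eigenvectors $\phi_\nu$. Put $\mu_\nu=0$ for $\nu>n$, and let $\mathbf g=(g(t_i))_i$. Define

$$A=K(K+\lambda)^{-1},\quad B=I-A,\quad N=\operatorname{tr}A,\quad D=\operatorname{tr}A^2,\quad \bar b=1-N/n,\quad U=B/\bar b .$$

The matrix $I-U$ is the smoother of trace zero used by Li [12]. Formula (2.4) of [18] and the definition of $T$ give

$$W:=nV=\|Uy\|^2,\qquad L:=nT=\|Ay-\mathbf g\|^2 .$$

Both extend continuously to $[0,\infty]$. Let $\hat\lambda,\lambda^\circ,\lambda^*,\tilde\lambda$ be any (measurable) minimizers on $[0,\infty]$ of $V,T,\mathsf EV,\mathsf ET$ respectively. The normalized excess error is

$$\mathcal R(\lambda)=n[T(\lambda)-T(\lambda^\circ)]/\sigma^2 .$$

With $a_\nu=\lambda_\nu/(\lambda_\nu+\lambda)$, put

$$M_{jk}(\lambda)=\sum_\nu a_\nu^j(1-a_\nu)^k,\qquad m_{jk}(\lambda)=\operatorname{tr}A^jB^k ,$$

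so that $S=M_{21}$. A dot, or $\partial$, denotes differentiation in $\ell=\log\lambda$. Then

$$\dot B=-\dot A=AB,\qquad \dot S=S-3M_{22},\qquad |\dot M_{jk}|\le(j+k)M_{jk}.$$

In particular $\partial\log(S/\lambda^2)\le-1$. Hence there is a unique $\lambda_0=\lambda_0(n)$ with

$$n\,|||g|||^2\lambda_0^2=\sigma^2S(\lambda_0). \tag{2.2}$$

It tends to $0$, and $\lambda_0(n+1)/\lambda_0(n)\to1$. Evaluating the sums at $\lambda_0$, define

$$s=S(\lambda_0),\qquad J=s+3M_{22},\qquad c_n=\frac{s+2M_{22}}{J},\qquad v_n=\frac{2sM_{24}}{J^2}.$$

Since $M_{24}\le M_{22}\le s$, we have $3/4\le c_n\le1$ and $v_n\le 1/6$.

## 3. Asymptotic properties of the cross-validation estimate

**Theorem 1.** *Assume (H1)–(H3). Limits of $S$ are taken as $\lambda\to0$.*

*(a) If $\liminf S>0$, then $\lambda^*\sim\tilde\lambda\sim\lambda_0$, $\log(\hat\lambda/\lambda_0)=O_P(1)$, and $\mathcal R(\hat\lambda)=O_P(1)$.*

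*(b) $\hat\lambda/\tilde\lambda\to1$ in probability if and only if $S\to\infty$.*

*(c) If $S\to\infty$, the Lévy distance between the law of $\sqrt s\,\log(\hat\lambda/\tilde\lambda)$ and $N(0,v_n)$ tends to zero, and*

$$\mathcal R(\hat\lambda)/c_n\Rightarrow\chi_1^2 .$$

The assertion about $\lambda^*$ and $\tilde\lambda$ uses only that the errors are uncorrelated, with mean zero and common variance, as in [18].

In all proofs we rescale so that $\sigma=1$. The true function may be any $g_n$ with $|||g_n-g|||\to0$, while $\lambda_0,s,J,c_n,v_n$ remain those of $g$; this uniformity is used in Section 5. In Lemmas 1, 2 and 6, $n$ runs through a sequence on which $s$ is bounded away from zero. Then $h=O(\lambda_0)$.

For fixed $r>1$ put $\Lambda_r=[\lambda_0/r,r\lambda_0]$. Write

$$\mathcal Z(H)=\epsilon'H\epsilon-\operatorname{tr}H,\qquad \beta=\|B\mathbf g\|^2,\qquad R=\mathsf EL=\beta+D,\qquad X=\operatorname{tr}U^2 .$$

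Direct expansion gives

$$L=R+\mathcal Z(A^2)-2\mathbf g'AB\epsilon,\qquad W=\mathsf EW+\mathcal Z(U^2)+2\mathbf g'U^2\epsilon, \tag{3.1}$$

$$\mathsf EW=\beta/\bar b^2+X,\qquad X=n+(D-N^2/n)/\bar b^2 . \tag{3.2}$$

We use Whittle's inequalities [19]. For symmetric $H$ and any vector $v$,

$$\|\mathcal Z(H)\|_{L^p}\le C\|H\|_2,\qquad \|v'\epsilon\|_{L^p}\le C\|v\|,$$

where $C$ depends only on the error distribution and $p$.

**Lemma 1.** *Uniformly on $\Lambda_r$:*

*(i) $N=o(1/\lambda_0)$. Hence $N^2/n=o(1/s)$ and $sN/n=o(1)$.*

*(ii) $m_{jk}=M_{jk}+o(s)$ for $j\ge2$ and $k\ge1$.*

*(iii) The element $z=\lambda(\mathcal C_n+\lambda)^{-1}f$ satisfies $\|z\|^2=o(\lambda_0)$. Moreover*

$$\beta=s(\lambda/\lambda_0)^2+o(s),\qquad \mathbf g'B^3\mathbf g=o(s),\qquad \max_i|(B\mathbf g)_i|=o(1).$$

*Proof.* (i) For any orthogonal projection $\Pi$ of rank $k$ in $\mathcal H$,

$$\lambda N\le k\lambda+\sum_{\nu>k}\mu_\nu\le k\lambda+\sup_t\|(I-\Pi)\eta_t\|^2 .$$

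The set $\{\eta_t\}$ is compact, so the last term can be made arbitrarily small. The remaining claims follow from (2.2).

(ii) We have $\delta:=\|\Xi_\lambda\|_2\le\max(1,h/\lambda)\|\Xi_h\|_2\to0$, and

$$(1-\delta)(\mathcal C+\lambda)\preceq\mathcal C_n+\lambda\preceq(1+\delta)(\mathcal C+\lambda). \tag{3.3}$$

Put $a_{n\nu}=\mu_\nu/(\mu_\nu+\lambda)$. The min-max principle gives $1-a_{n\nu}=(1+O(\delta))(1-a_\nu)$, uniformly in $\nu$. With $\mathcal B=\lambda(\mathcal C+\lambda)^{-1}$,

$$\mathcal C_n(\mathcal C_n+\lambda)^{-1}-\mathcal C(\mathcal C+\lambda)^{-1}=\mathcal B^{1/2}\,\Xi_\lambda(I+\Xi_\lambda)^{-1}\mathcal B^{1/2}.$$

For positive compact operators, the $\ell_q$ distance between the ordered eigenvalues is at most the Schatten $q$-distance between the operators [16]. Therefore

$$\Big(\sum_\nu|a_{n\nu}-a_\nu|^q\Big)^{1/q}\le\frac{\|\Xi_\lambda\|_q}{1-\delta},\qquad q=1,2. \tag{3.4}$$

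Consequently, uniformly over functions $\psi$ with $\psi(0)=0$ and a bounded Lipschitz constant,

$$\Big[\sum\psi(a_{n\nu})^2(1-a_{n\nu})^k\Big]^{1/2}=(1+o(1))\Big[\sum\psi(a_\nu)^2(1-a_\nu)^k\Big]^{1/2}+o(1). \tag{3.5}$$

Take $\psi(a)=a^{j/2}$ and use $M_{jk}\le S=O(s)$.

(iii) Let $H(\lambda)=\langle f,(\mathcal C_n+\lambda)^{-1}f\rangle$. By (3.3) and (H1), $H\to|||g|||^2$ uniformly on $\Lambda_{2r}$. The spectral theorem gives

$$\|z\|^2\le2\lambda[H(\lambda)-H(2\lambda)]=o(\lambda_0).$$

Finally, $(B\mathbf g)_i=\langle\eta_{t_i},z\rangle$, $\beta=n\lambda^2H-n\lambda\|z\|^2$, and $\mathbf g'B^3\mathbf g\le n\lambda\|z\|^2$. ∎

**Lemma 2.** *Uniformly on $\Lambda_r$,*

$$R(\lambda)-R(\lambda_0)\ge s(\lambda/\lambda_0-1)^2-o(s),\qquad \ddot R=4s(\lambda/\lambda_0)^2-2S+6M_{22}+o(s). \tag{3.6}$$

*The first two derivatives of $\mathsf EW-R$ are uniformly $o(1)$. Those of $W-R$ and $L-R$ are uniformly $O_P(\sqrt s)$. At $\lambda_0$,*

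$$\dot R=o(s),\qquad \dot W-\dot R=2\mathcal Z(AB^2)+o_P(\sqrt s),\qquad \dot W-\dot L=2\Gamma+o_P(\sqrt s), \tag{3.7}$$

*where*

$$\Gamma=\mathcal Z(AB)+\mathbf g'AB\epsilon=\epsilon'ABy-\operatorname{tr}AB .$$

*Proof.* We have

$$\dot\beta=2\beta-2\mathbf g'B^3\mathbf g,\quad \ddot\beta=2\dot\beta-6\mathbf g'AB^3\mathbf g,\quad \dot D=-2m_{21},\quad \ddot D=-2m_{21}+6m_{22}.$$

Since $D$ is convex in $\lambda$,

$$D(\lambda)-D(\lambda_0)\ge-2m_{21}(\lambda_0)(\lambda/\lambda_0-1)\qquad\text{for all }\lambda. \tag{3.8}$$

With Lemma 1, these facts give (3.6) and $\dot R(\lambda_0)=o(s)$.

Let $1\le j\le3$. Then $\partial^jN$ and $\partial^jD$ are $O(N)$. The function $\bar b^{-2}-1$ and its derivatives are $O(N/n)$. By (3.2), $\mathsf EW-n-R$ and its derivatives are $O((\beta+N)N/n)=o(1)$.

The matrices $\partial^jA^2$ and $\partial^jB^2$ are $AB$ times polynomials in $A$. Hence their Hilbert–Schmidt norms are $O(\sqrt s)$. Also

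$$\|\partial^j(U^2-B^2)\|_2=O(N/\sqrt n)=o(1),$$

$$\|\partial^jU^2\mathbf g\|=O(\|B^2\mathbf g\|)=o(\sqrt s),\qquad \|\partial^j(AB)\mathbf g\|=O(\sqrt s).$$

So the first three derivatives of the random terms in (3.1) have variance $O(s)$. On an interval of fixed length, $\sup|F|\le C\int(|F|+|\dot F|)\,d\ell$ for any smooth $F$. This gives the uniform bounds for the first two derivatives.

Finally, $\partial B^2=2AB^2$, $\partial A^2=-2A^2B$ and $\partial(AB)=AB-2AB^2$. Inserting these in (3.1) and using $\|B^2\mathbf g\|=o(\sqrt s)$ gives (3.7). ∎

It remains to exclude minima outside $\Lambda_r$. The next lemma is a moment version of the chaining bounds for ordered processes in [9, 2].

**Lemma 3.** *Let $Z$ be a continuous process on an interval, and let $\Theta\ge0$ be a continuous monotone function. Suppose both vanish at the same endpoint and*

$$\|Z(\lambda)-Z(\lambda')\|_{L^p}\le|\Theta(\lambda)-\Theta(\lambda')|^{1/2}.$$

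*Then $\big\|\sup|Z|/(1+\Theta)^{3/4}\big\|_{L^p}\le C_p$.*

*Proof.* The process is almost surely constant wherever $\Theta$ is, so we may use $\Theta$ as time. Divide $[0,2^j]$ into $2^k$ equal intervals. The largest increment has $L^p$ norm at most $2^{k/p}2^{(j-k)/2}$. Since $p>2$, summing over $k$ bounds the supremum on $[0,2^j]$ by $C2^{j/2}$ in $L^p$. Multiply by $2^{-3j/4}$ and sum over $j\ge0$. ∎

**Lemma 4.** *Let $0<\lambda\le\lambda'$ and $G=U(\lambda)-U(\lambda')$. The eigenvalues of the positive part $G_+$, in the basis $\phi_\nu$, are nondecreasing in $\nu$. The negative part satisfies $0\preceq G_-\preceq U(\lambda')$. Moreover $\operatorname{tr}U(\lambda')G\ge0$, so that*

$$X(\lambda)-X(\lambda')=2\operatorname{tr}U(\lambda')G+\|G\|_2^2\ge\|G\|_2^2 .$$

*Proof.* Let $u_\nu$ be the eigenvalues of $U(\lambda')$. Those of $G$ are $\gamma_\nu=u_\nu(q_\nu-1)$, where $q_\nu$ is a positive constant times $(\mu_\nu+\lambda')/(\mu_\nu+\lambda)$. Both $u_\nu$ and $q_\nu$ are positive and nondecreasing, which proves the first two claims.

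Since $\operatorname{tr}U=n$, we have $\sum\gamma_\nu=0$. Let $k$ be the first index with $\gamma_k\ge0$. Then $\sum u_\nu\gamma_\nu=\sum(u_\nu-u_k)\gamma_\nu\ge0$. ∎

The next lemma makes any condition on the small eigenvalues unnecessary.

**Lemma 5.** *There is a function $\varepsilon(x)\to0$ as $x\to\infty$, depending only on the error distribution, with the following property. For all $n$, $K$ and $\mathbf g$, and every $\lambda_->0$ with $\bar b(\lambda_-)\ge1/2$,*

$$\mathsf P\Big\{\inf_{\lambda\le\lambda_-}W(\lambda)<W(\lambda_-)-x\,(1+\beta(\lambda_-))\Big\}\le\varepsilon(x).$$

*Proof.* Put $Y_k=\sum_{\nu>n-k}(\phi_\nu'y)^2$ and $\omega=\min_kY_k/k$. We first show that $1/\omega$ is bounded in probability, uniformly in $n$, $K$ and $\mathbf g$.

We have $\mathsf EY_k\ge k$ and $\operatorname{Var}Y_k\le C\,\mathsf EY_k$. Hence $\mathsf P(Y_k<k/2)\le C/k$. Summing over $k=2^jk_0$ shows that, with probability at least $1-2C/k_0$, $Y_k\ge k/4$ for all $k\ge k_0$.

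For $k<k_0$ we have $Y_k/k\ge(\phi_n'y)^2/k_0$. Suppose some coordinate of $\phi_n$ has modulus at least $\sqrt\delta$. Conditioning on the other errors gives

$$\mathsf P(|\phi_n'y|\le\delta)\le\sup_x\mathsf P(|\epsilon_1-x|\le\sqrt\delta),$$

which tends to zero with $\delta$ because there are no atoms. If there is no such coordinate, the Berry–Esseen theorem gives the bound $\delta+C\sqrt\delta$. This proves the claim about $\omega$.

Now put $U_0=U(\lambda_-)$, $G=U(\lambda)-U_0$, $\Theta=X(\lambda)-X(\lambda_-)$ and $\beta_0=\|U_0\mathbf g\|^2$. Then $\|U_0\|\le2$ and $\beta_0\le4\beta(\lambda_-)$. We have

$$\begin{aligned}W(\lambda)-W(\lambda_-)&=\|Gy\|^2+2\mathbf g'U_0Gy+2\mathbf g'U_0G\epsilon+2\epsilon'U_0G\epsilon\\&\ge\tfrac12\|Gy\|^2-2\beta_0+2\mathbf g'U_0G\epsilon+2\epsilon'U_0G\epsilon .\end{aligned}$$

Lemma 4 and summation by parts give $\|G_+y\|^2\ge\omega\|G_+\|_2^2$. Lemma 4 also gives $\|G_-y\|^2\ge\frac12\|G_-\epsilon\|^2-\beta_0$. Put $\omega'=\min(\omega/2,1/4)$. Since $\operatorname{tr}U_0G\ge0$,

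$$W(\lambda)-W(\lambda_-)\ge\omega'\Theta-\tfrac52\beta_0+Z,\qquad Z=2\mathbf g'U_0G\epsilon+2\mathcal Z(U_0G)+\tfrac14\mathcal Z(G_-^2).$$

Let $b=1+\beta_0$. Using $\|G_-\|\le2$, Whittle's inequalities and Lemma 4, we obtain

$$\|Z(\lambda)-Z(\lambda')\|_{L^p}\le C\sqrt b\,\|U(\lambda)-U(\lambda')\|_2\le C\sqrt b\,|\Theta(\lambda)-\Theta(\lambda')|^{1/2}.$$

Apply Lemma 3 to $Z/(Cb)$ and $\Theta/b$. This gives $|Z|\le\Omega\, b\,(1+\Theta/b)^{3/4}$, with $\Omega$ uniformly bounded in $L^p$. Since $\Omega t^{3/4}\le\omega't+\Omega^4/\omega'^3$ for $t\ge0$, we conclude that

$$W(\lambda)-W(\lambda_-)\ge-b\,(3+\Omega^4/\omega'^3)\qquad\text{for all }\lambda\le\lambda_- .\qquad∎$$

**Lemma 6.** *Consider the inequality*

$$\inf_{\lambda\notin\Lambda_r}F(\lambda)\ge F(\lambda_0)+s/8 . \tag{3.9}$$

*For $F=R$ and $F=\mathsf EW$, it holds for all large $r$ once $n$ is large. If $\liminf S>0$, then for $F=L$ and $F=W$ its probability tends to one as first $n\to\infty$ and then $r\to\infty$.*

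*Proof.* Put $\lambda_-=\lambda_0/r$ and $\Delta(\lambda)=s+\beta(\lambda)+|D(\lambda)-D(\lambda_0)|$. We claim that, uniformly for $\lambda\ge\lambda_-$,

$$F(\lambda)-F(\lambda_0)=R(\lambda)-R(\lambda_0)+o(\Delta)+O_P(\Delta^{3/4}). \tag{3.10}$$

The last term is absent for $R$ and $\mathsf EW$. Its stochastic bound does not depend on $r$ once $n$ is large.

Since $N$ is decreasing, (3.2) and Lemma 1(i) give, on this range,

$$\bar b\ge1/2,\qquad X=n+D+o(1),\qquad \mathsf EW=n+R+o(\Delta).$$

Apply Lemma 3 on either side of $\lambda_0$ to the increments of $\mathcal Z(A^2)$ and $\mathcal Z(U^2)$. Take for $\Theta$ multiples of $|D-D(\lambda_0)|$ and $|X-X(\lambda_0)|$ respectively. Apply it also to $\mathbf g'B\epsilon$ and $\mathbf g'B^2\epsilon$, starting at $\lambda=0$, with $\Theta$ a multiple of $\beta$. These last two processes vanish at $0$ because $\mathbf g$ is in the range of $K$.

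The increment conditions follow from Lemma 4 and from $(a'-a)^2\le a'^2-a^2$ for $0\le a\le a'$. As $AB=B-B^2$ and $U^2=B^2/\bar b^2$, formula (3.1) yields (3.10).

*Large $\lambda$.* Let $\lambda\ge r\lambda_0$ and $\vartheta=\min(\lambda,1)/\lambda_0$, so that $\vartheta\ge r$ for large $n$. The function $\beta$ increases and $\beta/\lambda^2$ decreases. By (H3),

$$\beta(1)/n\to\langle f,\mathcal C(\mathcal C+1)^{-2}f\rangle>0 .$$

Thus $\beta(\lambda)\ge cs\vartheta^2$. By (3.8) and $D(1)\le\kappa^2$, we have $D(\lambda_0)-D(\lambda)\le Cs\vartheta$. For large $r$ it follows that

$$R(\lambda)-R(\lambda_0)\ge\Delta(\lambda)/2,\qquad \Delta(\lambda)\ge csr^2 .$$

*The point $\lambda_-$.* For $r\ge4$, (3.8) gives $D(\lambda_-)-D(\lambda_0)\ge(3/2-o(1))s$. Lemma 1(iii) then gives $R(\lambda_-)-R(\lambda_0)\ge\Delta(\lambda_-)/6$ for large $n$. If $\liminf S>0$, we also have

$$\Delta(\lambda_-)\ge2\int_{\lambda_-}^{\lambda_0}m_{21}\,\frac{d\lambda}{\lambda}\ge c\log r .$$

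By (3.10), $F(\lambda)-F(\lambda_0)\ge\Delta(\lambda)/7$ on $\{\lambda_-\}\cup[r\lambda_0,\infty]$, in the sense stated in the lemma.

*Small $\lambda$.* Let $\lambda\le\lambda_-$. Since $D$ and $X$ are nonincreasing, $F(\lambda)\ge F(\lambda_-)-4\beta(\lambda_-)$ for $F=R$ and $F=\mathsf EW$. For $F=W$ and $F=L$,

$$F(\lambda)\ge F(\lambda_-)-O_P(1+\beta(\lambda_-)),$$

with a stochastic bound independent of $r$. For $W$ this is Lemma 5. For $L$ it follows from the monotonicity of $\|A\epsilon\|^2$ and the above bound on $\mathbf g'AB\epsilon$.

Now $\beta(\lambda_-)\sim s/r^2$ and $\Delta(\lambda_-)\ge s$, and in the random case $\Delta(\lambda_-)\ge c\log r$. So these losses are an arbitrarily small fraction of $\Delta(\lambda_-)$ for large $r$. This proves (3.9). ∎

**Proof of Theorem 1.** Lemmas 2 and 6 show that

$$\lambda^*\sim\tilde\lambda\sim\lambda_0\quad\text{along any sequence on which }\inf s>0. \tag{3.11}$$

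If $\liminf S>0$, Lemma 6 also shows that $\log(\hat\lambda/\lambda_0)$ and $\log(\lambda^\circ/\lambda_0)$ are $O_P(1)$. Along any sequence with $s$ bounded, $\dot L=O_P(1)$ uniformly on $\Lambda_r$, so $\mathcal R(\hat\lambda)=O_P(1)$.

*The case $s\to\infty$.* Suppose $\liminf S>0$, and take a sequence along which $s\to\infty$. Write $\hat\ell,\ell^\circ,\tilde\ell$ for the logarithms of the minimizers. The local expansion follows the pattern of [7].

By Lemmas 2 and 6, $\hat\lambda/\lambda_0$ and $\lambda^\circ/\lambda_0$ tend to one in probability. On any shrinking neighbourhood of $\log\lambda_0$, both $\ddot W$ and $\ddot L$ equal $2J+o_P(s)$.

We have $\dot R(\tilde\lambda)=0$, and the second derivatives of $W-R$ and $L-R$ are $O_P(\sqrt s)$. Hence $\dot W(\tilde\lambda)$ and $\dot L(\tilde\lambda)$ differ by $o_P(\sqrt s)$ from $(\dot W-\dot R)(\lambda_0)$ and $(\dot L-\dot R)(\lambda_0)$ respectively. The mean value theorem and (3.7) give

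$$\hat\ell-\tilde\ell=-\frac{\mathcal Z(AB^2)}J+o_P(s^{-1/2}),\qquad \hat\ell-\ell^\circ=-\frac\Gamma J+o_P(s^{-1/2}). \tag{3.12}$$

Here, and below, matrices without an argument are evaluated at $\lambda_0$. Taylor's formula at $\ell^\circ$ gives

$$\mathcal R(\hat\lambda)=\Gamma^2/J+o_P(1).$$

The same lemmas place the set $\{\lambda:\mathcal R(\lambda)\le x\}$ in a shrinking neighbourhood of $\log\lambda_0$ on the logarithmic scale. So, for fixed $x$,

$$\sup\{\sqrt J\,|\ell-\ell^\circ|:\mathcal R(\lambda)\le x\}\le\sqrt x+o_P(1). \tag{3.13}$$

It remains to find the law of $s^{-1/2}[\mathcal Z(H)+v'\epsilon]$ for $(H,v)=(AB^2,0)$ and $(H,v)=(AB,AB\mathbf g)$. In both cases $0\preceq H\preceq A\preceq K/\lambda_0$. Therefore

$$\sum_iH_{ii}^2\le\kappa N/(n\lambda_0)=o(1),$$

and the diagonal terms may be dropped. Lemma 1 gives $\max|v_i|=o(\sqrt s)$ and $\|AB\mathbf g\|^2\sim s$.

In the remaining multilinear form, the coefficient of $\epsilon_i$ has mean square $\iota_i\le(v_i^2+4)/s$ and third absolute moment $O(\iota_i^{3/2})$. Also $\sum\iota_i=O(1)$. Following Lindeberg, replace the errors by standard normal variables one at a time. The expectation of a test function with bounded third derivative changes in total by $O(\sum\iota_i^{3/2})=o(1)$.

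For normal errors, restore the diagonal and diagonalize $H$. Since $\|H\|\le1$, each cumulant of order at least three is $O(s^{-1/2})$. The form is therefore asymptotically normal with variance $(2\|H\|_2^2+\|v\|^2)/s$. Up to $o(1)$, this is $2M_{24}/s$ in the first case and $(s+2M_{22})/s$ in the second.

This proves (c) and the sufficiency in (b). Passing to subsequences on which $s$ is bounded or tends to infinity completes (a).

*Necessity in (b).* Suppose $\liminf S<C_0$, where $C_0\ge1$. We first find arbitrarily small $\lambda$ with

$$1/16\le S\le C_0,\qquad \dot S\le S/2 . \tag{3.14}$$

Note that $S(\lambda_\nu)\ge1/8$ for every $\nu$. If $S<1/16$ at arbitrarily small points, then $S$ has arbitrarily small downward crossings of $1/16$, and these satisfy (3.14).

Otherwise $S\ge1/16$ near zero. Take a small $\lambda'$ with $S(\lambda')<C_0$. If (3.14) failed throughout $(0,\lambda']$, then $S(\lambda)\le C_0(\lambda/\lambda')^{1/2}$ there, a contradiction.

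At a point satisfying (3.14) we have $M_{22}\ge S/6$. Jensen's inequality, with weights $a_\nu^2(1-a_\nu)/S$, gives $M_{24}\ge S/216$. Since $\lambda_0(n+1)/\lambda_0(n)\to1$, there is a sequence of $n$ along which $s\asymp1$ and $M_{24}(\lambda_0)\asymp1$.

Suppose $\hat\lambda/\tilde\lambda\to1$ in probability along this sequence. By (3.11), also $\hat\lambda/\lambda_0\to1$. With probability tending to one $\dot W(\hat\lambda)=0$, and $\ddot W=O_P(1)$ on $\Lambda_2$. Hence $\dot W(\lambda_0)=o_P(1)$, and (3.7) gives $\mathcal Z(AB^2)=o_P(1)$.

This variable is bounded in $L^p$ with $p>2$, so its variance would tend to zero. But its variance is at least $\min(2,\operatorname{Var}\epsilon_1^2)\,m_{24}$, which is bounded away from zero. This contradiction completes the proof. ∎

We turn to the error in the solution.

**Theorem 2.** *Assume (H1)–(H3) and $S\to\infty$. Then*

$$\|f_{n,\hat\lambda}-f\|^2=(1+o_P(1))\,\frac{\sigma^2}n\sum_{\nu=1}^n\frac{\mu_\nu}{(\mu_\nu+\lambda_0)^2}=o_P(1/s).$$

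**Corollary.** *Assume (H1) and (H2). Let $\pi$ be Lebesgue measure, $t_i=i/n$, $Q$ Lipschitz, and $\lambda_\nu\sim c^{-1}\nu^{-2m}$ with $m\ge1$. Put $k_m=c^{-1/2m}\int_0^\infty(1+x^{2m})^{-2}dx$. Then*

$$\lambda_0\sim\Big[\frac{k_m\sigma^2}{4m\,n\,|||g|||^2}\Big]^{2m/(4m+1)},$$

*and*

$$\sqrt s\,\log\frac{\hat\lambda}{\tilde\lambda}\Rightarrow N\Big(0,\frac{(2m+1)(6m+1)}{60m(4m+1)}\Big),\qquad \mathcal R(\hat\lambda)\Rightarrow\frac{10m+2}{12m+3}\,\chi_1^2,$$

$$\frac{\|f_{n,\hat\lambda}-f\|^2}{\lambda_0}\to\frac{4m}{2m-1}\,|||g|||^2\quad\text{in probability}.$$

Thus the rate $n^{-2m/(4m+1)}$, obtained in [18] as an upper bound at $\lambda^*$, is the exact rate at $\hat\lambda$.

**Proof of Theorem 2.** With $z$ as in Lemma 1,

$$f_{n,\lambda}-f=-z+(\mathcal C_n+\lambda)^{-1}\frac1n\sum_i\epsilon_i\eta_{t_i}.$$

The squared norm of the second term is $n^{-1}\epsilon'K(K+\lambda)^{-2}\epsilon$. Replacing $\hat\lambda$ by $\lambda_0$ changes it by a factor $1+o_P(1)$. At $\lambda_0$ it equals

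$$\frac{m_{11}+\mathcal Z(AB)}{n\lambda_0}.$$

Here $\mathcal Z(AB)=O_P(\sqrt s)$ and $m_{11}\ge m_{21}\sim s$. So this term is $(1+o_P(1))m_{11}/(n\lambda_0)$, which is at least of order $\lambda_0$ and dominates $\|z\|^2=o(\lambda_0)$. Finally, $m_{11}\le N=o(1/\lambda_0)$ gives the bound $o_P(1/s)$. ∎

For the Corollary, (2.1) gives (H3), and (3.4) with $q=1$ gives $m_{11}=M_{11}+o(1)$. Put $\alpha=1/(2m)$. Comparison with an integral gives

$$M_{jk}(\lambda)\sim\alpha(c\lambda)^{-\alpha}\,\mathrm B(j-\alpha,k+\alpha),$$

where $\mathrm B$ is the beta function. Hence $S\sim k_m\lambda^{-\alpha}/(4m)$, and

$$\frac{M_{22}}S\to\frac{1+\alpha}3,\qquad\frac{M_{24}}S\to\frac{(1+\alpha)(2+\alpha)(3+\alpha)}{60},\qquad\frac{M_{11}}S\to\frac2{1-\alpha}.$$

Substituting these in (2.2) and in Theorems 1 and 2 gives the stated constants.

## 4. Generalizations

The proofs of the theorems use only the compactness of $[0,1]$. They apply without change when the nodes lie in a compact metric space.

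The nodes may also be sampled independently from $\pi$, and independently of the errors. In that case

$$\mathsf E\|\Xi_h\|_2^2\le\kappa h\sum_\nu\frac{\lambda_\nu}{\lambda_\nu+h}\to0$$

for every continuous kernel. Every sequence of $n$ therefore has a subsequence along which (H3) holds almost surely. Along it, Lemmas 1–6 and their consequences apply conditionally on the nodes.

The exclusion of atoms cannot be removed. Take $Q(t,t')=\min(t,t')$ and errors $\pm1$. Use the nodes $i/n$, except that $t_1=t_2=2/n$. Then (H3) holds and $S\to\infty$. However, $V(0)=n(y_1-y_2)^2/2$, which vanishes with probability $1/2$. On that event $\hat\lambda=0$ unless $y=0$.

## 5. Other methods

Hall and Johnstone [5] showed that cross-validation can be improved upon when additional smoothness is available. Our last theorem shows that no improvement is possible uniformly over small neighbourhoods in the norm $|||\cdot|||$. Its extra condition $M_{11}=O(S)$ holds whenever $\lambda_\nu\asymp\nu^{-2m}$ with $m>1/2$.

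**Theorem 3.** *Assume (H1)–(H3) with normal errors. Suppose that $S\to\infty$ and $M_{11}=O(S)$ as $\lambda\to0$. Let $\varrho_n\to0$ with $\varrho_n\ge s^{-1/9}$, and put*

$$\mathcal G_n=\{g^\dagger:|||g^\dagger-g|||\le\varrho_n\}.$$

*Then for every $x>0$,*

$$\sup_{g^\dagger\in\mathcal G_n}\big|\mathsf P_{g^\dagger}\{\mathcal R(\hat\lambda)>x\}-\mathsf P\{c_n\chi^2_1>x\}\big|\to0 .$$

*For every sequence of measurable rules $\bar\lambda(y)$, which may depend on $\sigma$ and on the centre $g$,*

$$\liminf_{n\to\infty}\Big[\sup_{g^\dagger\in\mathcal G_n}\mathsf P_{g^\dagger}\{\mathcal R(\bar\lambda)>x\}-\mathsf P\{c_n\chi^2_1>x\}\Big]\ge0 .$$

*Proof.* Section 3 allowed an arbitrary sequence of true functions converging to $g$. So the first assertion holds, and (3.12) and (3.13) hold uniformly on $\mathcal G_n$.

For the second assertion we use a Hájek–Le Cam argument with random perturbations of $g$. Pass to a subsequence on which

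$$(s+2M_{22})/s\to\mathcal I,\qquad J/s\to\mathcal J,$$

so that $c_n\to\mathcal I/\mathcal J$. Below, $\mathbf g$ refers to the centre $g$.

*The perturbations.* Put $\tau=s^{1/12}$. Let $\Pi$ project onto the $\phi_\nu$ with $\mu_\nu\ge\lambda_0/\tau$, and define

$$v=s^{-1/2}\Pi AB\mathbf g,\qquad \Psi=s^{-1/2}\Pi AB .$$

On the complement of $\Pi$ we have $B\succeq1/2$ for large $n$. Lemma 1(iii) therefore gives $\|v\|\to1$. By (3.5) with $\psi(a)=\min(a,1/\tau)$,

$$\operatorname{tr}(I-\Pi)A^2B^2=O(M_{11}/\tau)+o(1)=o(s).$$

Consequently

$$\operatorname{tr}\Psi^2\to(\mathcal I-1)/2,\qquad\|\Psi\|\le s^{-1/2},\qquad\operatorname{tr}\Psi\le s^{-1/2}(\tau+1)m_{21}=O(\tau\sqrt s).$$

For fixed $\theta\ge0$, draw $d\sim N(\theta v,2\theta\Psi)$ independently of $\epsilon$. Then $d=\Pi d$ and $\|d\|^2=O_P(\tau\sqrt s)$.

Let $f_0$ be the element of least norm with $(\mathcal Kf_0)(t_i)=d_i$ for all $i$. By (3.3) at $\lambda=h$, for large $n$,

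$$\zeta^2:=\langle f_0,(\mathcal C+h)^{-1}f_0\rangle\le2\sum_{\mu_\nu\ge\lambda_0/\tau}\frac{(\phi_\nu'd)^2}{n\mu_\nu^2}\le\frac{2\tau^2\|d\|^2}{n\lambda_0^2}=O_P(s^{-1/4}).$$

Take as the true function $g^\dagger=g+\mathcal K\mathcal C(\mathcal C+h)^{-1}f_0$. Then $|||g^\dagger-g|||\le\zeta$, so $g^\dagger\in\mathcal G_n$ with probability tending to one. Its vector of values at the nodes is $\mathbf g+d+e$, where (3.3) gives

$$\|e\|^2\le2nh^2\zeta^2=o_P(1).$$

Thus the marginal law of $y-\mathbf g$ is within $o(1)$, in total variation, of

$$\mathsf N_\theta=N(\theta v,I+2\theta\Psi).$$

*Reduction to estimating $\theta$.* For this true function,

$$\Gamma=\Gamma_0(y)-(d+e)'ABy,\qquad \Gamma_0(y)=(y-\mathbf g)'ABy-\operatorname{tr}AB .$$

Computing means and variances gives

$$d'AB\mathbf g=\sqrt s\,d'v=\sqrt s\,(\theta+o_P(1)),$$

$$d'ABd=\sqrt s\,d'\Psi d=\sqrt s\,(\theta(\mathcal I-1)+o_P(1)).$$

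Also $d'AB(\epsilon+e)=O_P(\|d\|)=o_P(\sqrt s)$. Since $\|ABy\|=O_P(\sqrt s)$, we have $e'ABy=o_P(\sqrt s)$. Therefore

$$\Gamma=\Gamma_0(y)-\sqrt s\,\mathcal I\theta+o_P(\sqrt s).$$

Define the statistic

$$\bar\theta=\frac{\Gamma_0(y)-J\log(\bar\lambda/\hat\lambda)}{\mathcal I\sqrt s},$$

with an arbitrary value when the logarithm is not finite. Fix $\xi>\sqrt{x\mathcal J}/\mathcal I$. By (3.12) and (3.13), the event $\mathcal R(\bar\lambda)\le x$ implies $|\bar\theta-\theta|<\xi$, outside an event of probability $o(1)$. Hence, for each fixed $\theta\ge0$,

$$\inf_{g^\dagger\in\mathcal G_n}\mathsf P_{g^\dagger}\{\mathcal R(\bar\lambda)\le x\}\le\mathsf N_\theta\{|\bar\theta-\theta|<\xi\}+o(1). \tag{5.1}$$

*The limit experiment.* Let $w\sim\mathsf N_0$. Expanding the normal density, and using $\|\Psi\|\to0$ and $\operatorname{tr}\Psi^2=O(1)$, gives

$$\log\frac{d\mathsf N_\theta}{d\mathsf N_0}(w)=\theta Y-\tfrac12\theta^2\mathcal I+o_P(1),\qquad Y=v'w+w'\Psi w-\operatorname{tr}\Psi\Rightarrow N(0,\mathcal I).$$

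These likelihood ratios and their limits all have mean one. They are therefore uniformly integrable.

Take $\theta_i=2\xi i$ for $i=1,\dots,k$. The events $\{|\bar\theta-\theta_i|<\xi\}$ are disjoint. Writing $\varphi_\theta$ for the density of $N(\theta,1/\mathcal I)$, we obtain

$$\sum_{i=1}^k\mathsf N_{\theta_i}\{|\bar\theta-\theta_i|<\xi\}\le\mathsf E_0\max_i\frac{d\mathsf N_{\theta_i}}{d\mathsf N_0}\to\int\max_i\varphi_{\theta_i}=1+(k-1)\,\mathsf P\{\chi_1^2\le\mathcal I\xi^2\}.$$

Average (5.1) over $i$. Then let $k\to\infty$, and let $\xi$ decrease to $\sqrt{x\mathcal J}/\mathcal I$. The upper limit of the left side of (5.1) is at most $\mathsf P\{(\mathcal I/\mathcal J)\chi_1^2\le x\}$, as required. ∎
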